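# A short proof of the error bounds for sequential community mode estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning agent draws individuals with replacement from boxes of its choice, and must name the largest community in the population after a fixed number of draws. Jain, Goenka, Bapna, Karamchandani and Nair bounded the probability of error of algorithms that count distinct individuals, and proved lower bounds showing that these algorithms are near optimal in several settings. We give a short, self-contained proof of their main results. Every lower bound for identity-based sampling follows from one identity, which compares a population with a part of it. This replaces the Markov chain calculations and information theoretic inequalities of the original proofs. The non-asymptotic lower bounds improve by a factor of two, and now hold for all algorithms.

**Keywords:** mode estimation, fixed budget, distinct samples, lower bounds, multi-armed bandits

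## 1. Introduction

When individuals are sampled with replacement, repeated sightings carry information about how many remain unseen. This is the basis of sampling methods for estimating the number of distinct values in a table [6] and for exploring communities [7]. In *community mode estimation*, introduced by Jain et al. [1], the population is divided both into communities and into sampling domains called *boxes*. An agent chooses which boxes to sample and tries to identify the largest community. In an election poll, for example, the boxes are regions and the communities are the supporters of each party. A fixed confidence version with one box was studied later by Pai, Karamchandani and Nair [2].

The problem resembles fixed budget best arm identification in multi-armed bandits (MABs), and the analysis in [1] follows that literature. The main algorithm uses the successive rejects schedule of [3], and the lower bounds adapt the method of [4]. Since the numbers of distinct individuals seen do not have independent increments, they are modelled as absorbing Markov chains. Transition probabilities are compared in order to bound a Kullback–Leibler (KL) divergence. That bound is then converted into an error bound, using either sufficiency and data processing or the Bretagnolle–Huber inequality [5]. We know of no later simplification of these proofs.

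We work instead with the sampled individuals themselves. Suppose that one population is contained in another. As long as none of the extra individuals is drawn, the agent behaves identically in both, and the probability of each such run can be written down exactly. This paper makes the following contributions.

- We derive the identity-based lower bounds of [1] for the mixed, separated and community-disjoint box settings from this observation (Lemma 5). The only further tool is Jensen's inequality, used once. With the upper bounds, these results form Theorem 1, whose entire proof is in Sections 5.1 and 5.2.
- We replace the longest argument of [1], a small-budget bound proved with McDiarmid's inequality, by an exchange of two community sizes. The resulting bound is stronger, holds for every budget, and also covers identity-less sampling (Section 3).
- We show that Lemma 5 still gives a lower bound when communities are spread over several boxes (Section 5.3).

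Several ingredients come from earlier work. The algorithms, the alternate instances and the coupon collector argument for the upper bound are those of [1]. That argument is already elementary, and we only merge its three versions. Choosing a rarely sampled box by averaging is a standard MAB step [4], also used in [1]. Lower bounds based on a sample missing the distinguishing elements are classical; Charikar et al. [6] use one for distinct values. Cowan and Katehakis [8] use the constant likelihood ratio of nested uniform distributions to compute KL divergences for bandits. Finally, the transition estimates in [1] amount to a one-sided form of Lemma 5. The simplification here is that the ratio is exact and immediate at the level of individuals, and that it bounds the error directly, without passing through a divergence.

## 2. Problem Formulation

An *instance* is a $b\times m$ matrix $D=(d_{ij})$ of nonnegative integers, where $d_{ij}$ is the number of members of community $j$ in box $i$. Box $i$ has size $N_i=\sum_j d_{ij}\ge1$, and $N=\sum_iN_i$. The agent knows only the labels of the boxes and communities. A query to a box draws a uniformly random member, independently of the past. The agent learns this individual's community and the earlier queries, if any, at which the same individual appeared.

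An algorithm, possibly adaptive and randomized, makes at most $t$ queries and outputs a community $\hat h$. We write $T_i$ for the number of queries to box $i$, and $P_e(D)$ for the probability that $\hat h$ is not a largest community. The algorithm is *consistent* if $P_e(D)\to0$ as $t\to\infty$ for every instance. This includes instances with tied modes, which also occur as alternatives in the proofs of [1]. In the instance under study, community 1 is the unique mode and some other community is nonempty.

**Settings and gaps.** An instance is *community-disjoint* if each community lies in a single box. The *mixed* setting ($b=1$) and the *separated* setting (one community per box) are special cases.

For a community-disjoint instance, let box 1 contain the mode, whose size is then $d_{11}$. Let $c_i$ be the size of the largest community in box $i$ other than the mode, with $c_1=0$ if there is none. Number the boxes so that $c_2\ge\dots\ge c_b$, and put $c=\max_{i\ge 1} c_i$. Define the gaps and, for $b\ge2$, the hardness parameters
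$$
\Delta_i=\log\frac{N_1}{N_1-d_{11}+c_i},\qquad H(D)=\max_{2\le i\le b}\frac{i}{\Delta_i},\qquad H_2(D)=\sum_{i=2}^b\frac1{\Delta_i}.
$$
All gaps are positive, and only $\Delta_1$ can be infinite. If the mode of an instance is in another box, these quantities are computed after relabelling.

Put $\overline{\log}(b)=\frac12+\sum_{i=2}^b\frac1i$. Since $\Delta_2\le\dots\le\Delta_b$, for $i\ge 2$ we have $H_2(D)\ge(i-1)/\Delta_i\ge i/(2\Delta_i)$. Also $1/\Delta_i\le H(D)/i$. Hence
$$
H(D)/2\le H_2(D)\le\overline{\log}(b)\,H(D). \tag{1}
$$

**The algorithm.** For $b\ge2$ and $t>b$, let
$$
n_k=\left\lceil\frac{t-b}{k\,\overline{\log}(b)}\right\rceil\quad(2\le k\le b),\qquad n_1=n_2.
$$
The *score* of a box is the largest number of distinct individuals seen from any one of its communities. The Distinct Samples Successive Rejects (DS-SR) algorithm of [1] runs through $k=b,b-1,\dots,2$. At stage $k$ it brings each of the $k$ surviving boxes up to $n_k$ queries and discards one with the lowest score. It outputs a community attaining the score of the last box. Ties may be broken in any way, and the number of queries is $\sum_{k=1}^b n_k\le t$.

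For $b=1$, put $n_1=t$ and use the same output rule. This is Distinct Samples Maximization (DSM).

**Alternate instances.** For $2\le a\le b$, put $R_a=N_a-c_a$ and
$$
N_a'=\left\lceil\max\Big\{e^{\Delta_a}(R_a+d_{11}),\ \max_{2\le i\le b}e^{\Delta_i}(R_a+c_i)\Big\}\right\rceil,\qquad \Gamma_a=\frac{\log(N_a'/N_a)}{\Delta_a}. \tag{2}
$$
The instance $D^{[a]}$ is obtained by enlarging a largest community of box $a$ until the box has size $N_a'$. These are exactly the alternate instance and the constant $\Gamma$ of [1, Theorem 13].

### Summary of main results

The following theorem collects the upper and lower bounds that establish near optimality in [1], with the lower bounds slightly strengthened.

**Theorem 1.** *Let $D$ be a community-disjoint instance.*

*(a) If $b=1$, DSM satisfies $P_e(D)\le\binom{d_{11}}{c_1}e^{-t\Delta_1}$. If $b\ge2$ and $t>b$, DS-SR satisfies*
$$
P_e(D)\le\left(\sum_{i=2}^b\binom{d_{11}}{c_i}\right)\exp\left(-\frac{t-b}{\overline{\log}(b)H(D)}\right)+\binom{d_{11}}{c_1}\exp\left(-\frac{(t-b)\Delta_1}{2\,\overline{\log}(b)}\right).
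$$

*(b) Every consistent algorithm satisfies, as $t\to\infty$,*
$$
P_e(D)\ge(1-o(1))\left(1-\frac{d_{11}-c+1}{N_1}\right)^t.
$$

*(c) Let $b\ge2$. For every algorithm and every $t$, there is an $a\in\{2,\dots,b\}$ such that $H_2(D^{[a]})\le H_2(D)$ and*
$$
P_e(D)+P_e(D^{[a]})\ge\exp\left(-\frac{\Gamma_a t}{H_2(D)}\right).
$$

Table 1 locates every result listed in the summary tables of [1]. None of them is used in our proofs.

**Table 1.** The main results of [1] and their counterparts here.

| Setting | Upper bound in [1] | Lower bound in [1] | Here |
|---|---|---|---|
| Mixed, identity-less | Theorem 1 | Theorem 2 | Theorem 2 |
| Mixed, with identities | Theorem 3 | Theorem 4 | Section 3.2 |
| Separated | Theorem 6 | Theorem 8 | Corollary 4 |
| Community-disjoint | Theorems 10, 11 | Theorems 12, 13 | Theorem 1, Section 5.1 |

Sections 3 and 4 treat the two special settings. Section 5 proves Theorem 1 and can be read next.

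## 3. Mixed Community Setting

Here there is one box, and we write the community sizes as $d_1>d_2\ge\dots\ge d_m$.

### 3.1. Identity-less sampling

In this variant the agent sees only community labels. The Sample Frequency Maximization (SFM) algorithm returns a most frequent label. Put
$$
B_k=1-\frac{(\sqrt{d_1}-\sqrt{d_k})^2}{N}.
$$

**Theorem 2.** *In the mixed community setting:*

*(i) For every $t$, SFM satisfies $P_e(D)\le\sum_{k=2}^mB_k^t\le(m-1)B_2^t$. When identities are available, DSM satisfies the same bound.*

*(ii) Every consistent identity-less algorithm satisfies $\liminf_{t\to\infty}\frac1t\log P_e(D)\ge\log B_2$.*

The proof is in Appendix A, and is independent of Theorem 1.

### 3.2. Identity sampling

Setting $b=1$, $d_{11}=d_1$ and $c=c_1=d_2$ in Theorem 1 gives the following.

**Corollary 3.** *DSM satisfies $P_e(D)\le\binom{d_1}{d_2}\left(1-\frac{d_1-d_2}{N}\right)^t$ for all $t$. Every consistent algorithm satisfies*
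$$
\liminf_{t\to\infty}\frac{\log P_e(D)}t\ge-\log\frac{N}{N-(d_1-d_2+1)}.
$$

Theorem 3 of [1] also bounds the error of DSM by
$$
2(m-1)\exp\left(-\frac{t(d_1-\bar d)^2}{32Nd_1}\right),\qquad \bar d=\frac{d_2+\dots+d_m}{m-1},
$$
under conditions that include $t\le16Nd_1/(d_1-d_m)^2$. Since $d_m\le\bar d<d_1$, this expression is then at least $2e^{-1/2}>1$, so the stated bound holds automatically.

Its proof in [1] does pass through a more informative estimate, namely $P_e(D)\le2\sum_{k\ge2}\exp\big(-t(d_1-d_k)^2/(32Nd_1)\big)$ for $t\le(d_1+d_m)N/(2d_1)$. Theorem 2(i) improves this too. Because $(\sqrt{d_1}+\sqrt{d_k})^2\le4d_1$, it gives
$$
P_e(D)\le\sum_{k=2}^m\exp\left(-\frac{t(d_1-d_k)^2}{4Nd_1}\right)\qquad\text{for every }t.
$$

## 4. Separated Community Setting

Now box $i$ is a single community of size $d_i$, with $d_1>d_2\ge\dots\ge d_b$. Thus $\Delta_i=\log(d_1/d_i)$ for $i\ge2$.

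**Corollary 4.** *For $t>b$, DS-SR satisfies*
$$
P_e(D)\le\left(\sum_{i=2}^b\binom{d_1}{d_i}\right)\exp\left(-\frac{t-b}{\overline{\log}(b)H(D)}\right).
$$
*For every algorithm and every $t$, there is an $a\ge2$ such that the instance $D^{[a]}$ obtained by replacing $d_a$ with $\lceil d_1^2/d_a\rceil$ satisfies $H_2(D^{[a]})\le H_2(D)$ and*
$$
\max\big(P_e(D),P_e(D^{[a]})\big)\ge\frac12\exp\left(-\frac{3t}{H_2(D)}\right).
$$

*Proof.* Here $\Delta_1=\infty$, so the last term in Theorem 1(a) vanishes. In (2) we have $R_a=0$ and $e^{\Delta_i}c_i=d_1$, so $N_a'=\lceil d_ax^2\rceil$ with $x=d_1/d_a$. Since $d_ax^3-d_ax^2=x^2(d_1-d_a)>1$, we get $N_a'<d_ax^3$, that is, $\Gamma_a<3$. Now apply Theorem 1(c). ∎

By (1), the two decay rates are within a factor $6\,\overline{\log}(b)$ of each other. This is the near optimality of DS-SR established in [1].

## 5. Community-disjoint Box Setting

### 5.1. Algorithms

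*Proof of Theorem 1(a).* Generate in advance the sequence of draws that box 1 will return. For $1\le k\le b$, let $F_k$ be the event that its first $n_k$ entries contain at most $c_k$ distinct members of community 1. On $F_k$, these entries miss some set of $d_{11}-c_k$ members of that community. A union bound over such sets gives
$$
\mathbb P(F_k)\le\binom{d_{11}}{c_k}\left(1-\frac{d_{11}-c_k}{N_1}\right)^{n_k}=\binom{d_{11}}{c_k}e^{-n_k\Delta_k}.
$$

When $k\ge2$ boxes survive, one of them has index at least $k$, and hence score at most $c_k$. So box 1 can be discarded at stage $k$ only on $F_k$. If box 1 is never discarded, the output can be wrong only on $F_1$. Therefore $P_e(D)\le\sum_{k=1}^b\mathbb P(F_k)$. Substitute the values of $n_k$, using $\Delta_k/k\ge1/H(D)$ for $k\ge2$. ∎

**Remark.** The variant ENDS-SR of [1] multiplies the score of box $i$ at stage $k$ by $(1-(1-1/N_i)^{n_k})^{-1}$. For large $t$, all these factors lie in $[1,1+1/d_{11}]$. Since $c_k(1+1/d_{11})<c_k+1$, box 1 can still be discarded at stage $k$ only on $F_k$. Thus the same bound holds for large $t$, which gives [1, Theorem 11].

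### 5.2. Lower Bounds

Both lower bounds come from the next lemma. For a set $U$ of individuals, let $D-U$ be the instance that remains when $U$ is deleted.

**Lemma 5.** *Let $D$ be any instance, and suppose that deleting $U$ leaves a fraction $\rho_i>0$ of each box $i$. For every algorithm and every set $J$ of communities,*
$$
\mathbb P_D\big(\hat h\in J,\ \text{no member of }U\text{ is drawn}\big)=\mathbb E_{D-U}\Big[\mathbf 1\{\hat h\in J\}\prod_i\rho_i^{T_i}\Big].
$$

*Proof.* A *run* lists the boxes queried, the individuals drawn, and the output. Its probability under $D$ is $w\prod_iN_i^{-T_i}$, where $w$ is the product of the conditional probabilities of the agent's choices. The runs that avoid $U$ are exactly the runs of $D-U$. Such a run looks the same to the agent in both instances, so its probability under $D-U$ is $w\prod_i(\rho_iN_i)^{-T_i}$, with the same $w$. Sum over these runs with $\hat h\in J$. ∎

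*Proof of Theorem 1(b).* Let $U$ consist of $d_{11}-c+1$ members of community 1, and put $\rho=1-|U|/N_1$. If $\rho=0$ there is nothing to prove. Otherwise, since $T_1\le t$, Lemma 5 gives
$$
P_e(D)\ge\rho^t\,\mathbb P_{D-U}(\hat h\ne1).
$$
In $D-U$, community 1 has size $c-1$ and is not a mode. By consistency, the last probability tends to 1. ∎

*Proof of Theorem 1(c).* Since $\sum_{a\ge2}\mathbb E_D[T_a]\le t=\sum_{a\ge2}t/(\Delta_aH_2(D))$, we can fix $a\ge2$ with
$$
\Delta_a\,\mathbb E_D[T_a]\le t/H_2(D). \tag{3}
$$

By (2), the enlarged community has size $N_a'-R_a>d_{11}$, so it is the unique mode of $D^{[a]}$. Again by (2), the gaps of $D^{[a]}$ satisfy
$$
\log\frac{N_a'}{R_a+d_{11}}\ge\Delta_a\quad\text{for box }1,\qquad \log\frac{N_a'}{R_a+c_i}\ge\Delta_i\quad\text{for box }i\notin\{1,a\}.
$$
Summing reciprocals gives $H_2(D^{[a]})\le H_2(D)$.

Apply Lemma 5 to $D^{[a]}$, with $U$ the set of added individuals and $J=\{1\}$. Put $\rho=N_a/N_a'=e^{-\Gamma_a\Delta_a}$. The output 1 is wrong in $D^{[a]}$, and every other output is wrong in $D$. Hence
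$$
P_e(D)+P_e(D^{[a]})\ \ge\ \mathbb E_D\big[\mathbf 1\{\hat h\ne1\}+\mathbf 1\{\hat h=1\}\rho^{T_a}\big]\ \ge\ \mathbb E_D\big[\rho^{T_a}\big]\ \ge\ \rho^{\mathbb E_D[T_a]}\ \ge\ e^{-\Gamma_at/H_2(D)}.
$$
The last three steps use $\rho\le1$, Jensen's inequality and (3), in that order. ∎

This completes the proof of Theorem 1. Part (b) implies the decay rate bound of [1, Theorem 12], which has $c_1\le c$ in place of $c$. Part (c) gives the pre-factor $\frac12$ for the larger of the two error probabilities. Theorems 8 and 13 of [1] have the pre-factor $\frac14$, and are stated only for algorithms that base all decisions on counts of distinct individuals.

### 5.3. The general setting

No lower bound is given in [1] for communities spread over several boxes. Lemma 5 applies to this case unchanged. Call a set $U$ *misleading* if, after its deletion, some community is strictly larger than community 1. Put
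$$
\theta=\min_{U\text{ misleading}}\ \max_i\frac{|U\cap\text{box }i|}{N_i}.
$$

**Theorem 6.** *On any instance $D$, every consistent algorithm satisfies $P_e(D)\ge(1-o(1))(1-\theta)^t$. For each $D$, some consistent algorithm satisfies $P_e(D)\le(1-\theta)^{t-o(t)}$.*

*Proof.* The lower bound is trivial if $\theta=1$. Otherwise take a minimizing $U$. Then every $\rho_i\ge1-\theta$, so Lemma 5 gives $P_e(D)\ge(1-\theta)^t\,\mathbb P_{D-U}(\hat h\ne1)$. The last probability tends to 1.

For the upper bound, build the box sizes $N_i$ of $D$ into the algorithm as constants. First query every box $\lfloor\sqrt t\rfloor$ times. In each of the remaining $t'=t-b\lfloor\sqrt t\rfloor$ steps, query a box maximizing $1-S_i/N_i$, where $S_i$ is the number of distinct individuals seen in box $i$. Output the community with the most distinct individuals, breaking ties in favour of community 1. On any instance, the first stage sees everyone with probability tending to 1, so the algorithm is consistent.

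On $D$, call a step *wasted* if at least a fraction $\theta$ of the queried box is unseen, yet the draw is a repeat. Given the past, a step is wasted with probability at most $1-\theta$. If the algorithm errs, the set of individuals never seen is misleading. Each of the last $t'$ steps then queried a box with unseen fraction at least $\theta$, so all but at most $N$ of them were wasted. For $t'>N$, a union bound gives $P_e(D)\le\binom{t'}{N}(1-\theta)^{t'-N}$. ∎

For community-disjoint instances, $\theta=(d_{11}-c+1)/N_1$. So the decay rate in Theorem 1(b), including its "$+1$", cannot be improved. The algorithm in Theorem 6 is tuned to $D$, and we do not claim that one algorithm attains this rate on all instances.

## Appendix A. Proof of Theorem 2

Part (i) is a Bhattacharyya bound [9], applied to a product form of the likelihood as in [2, Eq. (13)]. Part (ii) is the classical change of measure behind Stein's lemma [10], at the same distribution $q^*$ as in [1]. Write $p_j=d_j/N$.

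**(i)** Fix $k\ge2$. Let $\mathbb P$ refer to $D$, and let $\mathbb P'$ and $p'$ refer to the instance with $d_1$ and $d_k$ exchanged. Let $s_j$ be the algorithm's count for community $j$: the number of draws for SFM, or of distinct individuals for DSM. By a union bound over $k$, it suffices to show that the event $E=\{s_k\ge s_1\}$ has probability at most $B_k^t$.

The observation $x$ is the label sequence for SFM. For DSM it also includes the pattern of repeats. Its probability is, respectively,
$$
N^{-t}\prod_jd_j^{s_j}\qquad\text{or}\qquad N^{-t}\prod_j\prod_{l=0}^{s_j-1}(d_j-l).
$$
Suppose that $x\in E$ has positive probability. Exchanging $d_1$ and $d_k$ replaces $s_k-s_1$ factors $d_k$ by $d_1$ in the first product. In the second, it replaces $d_k-l$ by $d_1-l$ for $s_1\le l<s_k$. In both cases $\mathbb P(x)\le\mathbb P'(x)$.

Let $Y$ be the label sequence. It follows that $\mathbb P(E,\,Y=y)$ is at most $\mathbb P'(Y=y)$, and it is trivially at most $\mathbb P(Y=y)$. Therefore
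$$
\mathbb P(E)\le\sum_y\sqrt{\mathbb P(Y=y)\,\mathbb P'(Y=y)}=\Big(\sum_j\sqrt{p_jp_j'}\Big)^t=B_k^t.
$$

**(ii)** For a probability vector $q$ with the same support as $p$, put $\kappa(q)=\sum_{j:\,p_j>0}q_j\log(q_j/p_j)$. Define
$$
q_1^*=q_2^*=\sqrt{p_1p_2}/B_2,\qquad q_j^*=p_j/B_2\quad(j\ge3).
$$
Then $q^*$ is a probability vector and $\kappa(q^*)=-\log B_2$. Given $\varepsilon>0$, choose a nearby rational $q$ with $q_1<q_2$ and $\kappa(q)<-\log B_2+\varepsilon$. It is the label distribution of an instance in which community 1 is not a mode.

By consistency and the law of large numbers, the event
$$
G=\Big\{\hat h\ne1,\ \ \prod_{n=1}^t\frac{p_{Y_n}}{q_{Y_n}}\ge B_2^te^{-\varepsilon t}\Big\}
$$
has probability $1-o(1)$ under $q$. Hence $P_e(D)\ge\mathbb P(G)\ge(1-o(1))B_2^te^{-\varepsilon t}$. Since $\varepsilon$ is arbitrary, the claim follows. ∎
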